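# A NON-COMMUTATIVE DIAGRAM FOR NEUMANN BOUNDARY OPTIMAL CONTROL PROBLEMS ON DEGENERATE TETRAHEDRAL MESHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $(P_\alpha)$ be a Neumann boundary optimal control problem with heat transfer coefficient $\alpha$ on the uncontrolled boundary, and let $(P)$ be its Dirichlet limit. Let $(P_{h\alpha})$ and $(P_h)$ be their linear finite element discretizations. Tarzia proved that the limits $h\to0$ and $\alpha\to\infty$ commute on regular triangulations. We show that regularity cannot be replaced by the convergence of the problems $(P_{h\alpha})$, even with optimal order.

We construct conforming, degenerate triangulations of the cube, with $O(h^{-3})$ tetrahedra, on which $(P_{h\alpha})$ converges to $(P_\alpha)$ with order $h$ for every finite $\alpha$ and all data. On the same meshes the optimal controls of $(P_h)$ tend to zero for all data.

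We also determine how much degeneracy a failure requires. Let $R_h=\max_T h_T^2/\rho_T$, where $h_T$ is the diameter and $\rho_T$ the inradius of an element. If $R_h$ is bounded, convergence of the Robin problems for all data implies the whole diagram, on every Lipschitz polyhedron. On the cube, no bound on $R_h$ that tends to infinity has this property. For a class of meshes of the cube we find exactly which paths $\alpha=\alpha(h)\to\infty$ lead to the solution of $(P)$.

## I. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polyhedron whose boundary is divided into two polyhedral portions $\Gamma_1,\Gamma_2$ of positive measure. Put
$$H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad V_0=\{v\in V:\ v|_{\Gamma_1}=0\},$$
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv .$$
Fix $M>0$. Given data $g,z_d\in H$, problem $(P_\alpha)$ is to minimize
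$$J_\alpha(q)=\tfrac12\|u-z_d\|_H^2+\tfrac M2\|q\|_Q^2\tag{1}$$
over $q\in Q$. The state $u\in V$ and the adjoint state $p\in V$ solve
$$a_\alpha(u,v)=(g,v)_H-(q,v)_Q,\qquad a_\alpha(p,v)=(u-z_d,v)_H,\qquad\forall v\in V.\tag{2}$$
Problem $(P)=(P_\infty)$ is obtained by replacing $V$ with $V_0$ and $a_\alpha$ with $a_\infty=a$. We take the constant exterior temperature $b$ of [17] to be zero. The general case follows by subtracting $b$ from $u$ and $z_d$.

We consider conforming simplicial triangulations of $\Omega$ whose longest edge is comparable to $h\to0$, and in which $\overline\Gamma_1$ is a union of faces. No condition is imposed on the shapes of the elements. Let $V_h$ be the space of continuous piecewise affine functions, $V_{0h}=V_h\cap V_0$, and $\pi_h$ the nodal interpolation operator. Using these spaces in (2), with controls still in $Q$, gives the problems $(P_{h\alpha})$ and $(P_h)=(P_{h\infty})$.

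Each problem has a unique optimal triple of control, state and adjoint state. The derivative of the cost is $Mq-p|_{\Gamma_2}$, so each optimal triple satisfies
$$Mq=p|_{\Gamma_2}.\tag{3}$$
We denote these triples by $U_\alpha=(q_\alpha,u_\alpha,p_\alpha)$, $U=(q,u,p)$, $U_{h\alpha}$ and $U_h$, and measure them in the norm $\|\cdot\|$ of $Q\times V\times V$. For regular triangulations, under some assumptions on $M$ and on the smoothness of the states, Tarzia [17] obtained the diagram
$$\begin{array}{ccc}U_\alpha&\xrightarrow{\ \alpha\to\infty\ }&U\\[2pt]{\scriptstyle h\to0}\Big\uparrow&&\Big\uparrow{\scriptstyle h\to0}\\[2pt]U_{h\alpha}&\xrightarrow{\ \alpha\to\infty\ }&U_h\end{array}\tag{4}$$
The simultaneous limit $(h,\alpha)\to(0,\infty)$ was later established for related problems in [4, 5, 18].

The horizontal arrows need no assumption on the family of meshes. The upper one is proved in [8], and the lower one [17, Theorem 16] concerns one mesh at a time. The vertical arrows come from interpolation on a regular family, which both approximates well and preserves zero boundary values. We ask whether approximation alone is enough: does the left arrow imply the right one?

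Put
$$R_h=\max_T\frac{h_T^2}{\rho_T},\qquad \varepsilon_h=\sup_{\|v\|_{H^2}\le1}\ \inf_{w\in V_h}\|v-w\|_V .$$
Regular families have $R_h=O(h)$. The condition $R_h\to0$ is the classical sufficient condition for the convergence of interpolants [7]. Our results are as follows.

*(a) Let $\Omega$ be the unit cube in $\mathbb R^3$ and $\Gamma_2$ one of its faces. There are triangulations with at most $36h^{-3}$ elements such that, for all data and every finite $\alpha$,*
$$\|U_{h\alpha}-U_\alpha\|\le C_\alpha h,\qquad\text{but}\qquad\|q_h\|_Q\le Ch .$$
*Hence the limits fail to commute whenever the optimal control of $(P)$ is not zero.*

*(b) On every Lipschitz polyhedron, (4) holds if $(1+R_h)\varepsilon_h\to0$. In particular, when $R_h$ is bounded, the left arrow for all data implies the right arrow. Both statements are sharp on the cube. The limit $0$ cannot be replaced by any positive upper bound, and boundedness of $R_h$ cannot be replaced by any bound that tends to infinity.*

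Slow convergence and divergence on degenerate meshes were studied by Babuška and Aziz [2], Oswald [13] and Kučera [11]. Degenerate elements can also be harmless [9], and modified methods for flat elements, including tetrahedra, are developed in [15, 16]. From these works we take the idea that flat elements act as linear constraints. In the counterexamples of [2, 11, 13], the space $V_h$ itself approximates badly. In (a) it has the optimal order, and only the exact imposition of the boundary condition destroys convergence.

Harmful effects of enforcing boundary conditions too strongly are known for plates on polygonal approximations of curved domains [3] and for unfitted meshes [14]. Here the equation is Poisson's and the domain is triangulated exactly. We know of no earlier example of type (a) in this setting. All our examples are three-dimensional and use non-regular meshes, so they do not contradict [17].

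Section II proves the positive part of (b). Section III constructs the meshes, and Section IV gives their approximation properties. Section V proves (a). Section VI treats the double limit and the sharpness of (b).

Constants $c,C>0$ may depend on the domain, $M$ and the data, but not on the mesh. They are independent of $\alpha\in[1,\infty]$ unless written $C_\alpha$.

## II. A Sufficient Condition for the Commutative Diagram

Write $\|v\|_\alpha^2=a_\alpha(v,v)$. By coercivity, $\|v\|_V\le C\|v\|_\alpha$. Let
$$e_{h\alpha}(v)=\inf_w\|v-w\|_\alpha,$$
where $w$ runs over $V_h$ if $\alpha<\infty$ and over $V_{0h}$ if $\alpha=\infty$. The first lemma combines standard arguments for the penalty method [1] and for undiscretized controls [10].

**Lemma 1.** *On every triangulation we have:*

*(i) $\|q_{h\alpha}\|_Q+\|u_{h\alpha}\|_\alpha+\|p_{h\alpha}\|_\alpha\le C$.*

*(ii) $\|U_{h\alpha}-U_\alpha\|\le C\,[e_{h\alpha}(u_\alpha)+e_{h\alpha}(p_\alpha)]$.*

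*(iii) For $1\le\alpha\le\infty$,*
$$\|U_{h\alpha}-U\|\le C\,[e_{h\alpha}(u)+e_{h\alpha}(p)+\beta(\alpha)].$$
*Here $\beta$ is independent of the mesh, $\beta(\infty)=0$, and $\beta(\alpha)\to0$ as $\alpha\to\infty$. If $u,p\in H^2(\Omega)$, then $\beta(\alpha)\le C\alpha^{-1/2}$.*

**Proof.** Comparison with the zero control bounds $q_{h\alpha}$. Testing the discrete equations with their solutions then gives (i).

Let $U^*=(q^*,u^*,p^*)$ be either $U_\alpha$ or $U$. Let $\tilde u,\tilde p$ be the Galerkin solutions for $a_\alpha$ with right-hand sides
$$(g,v)_H-(q^*,v)_Q\qquad\text{and}\qquad(u^*-z_d,v)_H.$$
Put $E=\|\tilde u-u^*\|_V+\|\tilde p-p^*\|_V$. The discrete state of $q^*$ is $\tilde u$, and its discrete adjoint state is within $CE$ of $\tilde p$. By strong convexity and (3),
$$M\|q_{h\alpha}-q^*\|_Q\le\|J_{h\alpha}'(q^*)\|_Q\le CE .$$
The discrete states are Lipschitz functions of the control, so $\|U_{h\alpha}-U^*\|\le CE$. Céa's lemma now gives (ii).

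For (iii), let $\psi$ be $u$ or $p$, and let $f\in V'$ be the corresponding right-hand side. For finite $\alpha$, let $\psi_\alpha\in V$ solve $a_\alpha(\psi_\alpha,\cdot)=f$. Then
$$\|\psi_\alpha-\psi\|_\alpha^2=r(\psi_\alpha-\psi),\qquad r=f-a(\psi,\cdot).$$
Thus $\|\psi_\alpha-\psi\|_\alpha$ is bounded, and all weak limit points of $\psi_\alpha-\psi$ as $\alpha\to\infty$ lie in $V_0$. Since $r$ vanishes on $V_0$, we get $\|\psi_\alpha-\psi\|_\alpha\to0$. If $\psi\in H^2$, then $r(v)=-\int_{\Gamma_1}v\,\partial_n\psi$, which gives the bound $C\alpha^{-1/2}$.

By Céa's lemma, the Galerkin solution is within $2\|\psi_\alpha-\psi\|_\alpha+e_{h\alpha}(\psi)$ of $\psi$ in the norm $\|\cdot\|_\alpha$. This proves (iii). □

**Theorem 2.**

*(i) Fix $0<\alpha<\infty$. Then $U_{h\alpha}\to U_\alpha$ for all data if and only if $\varepsilon_h\to0$.*

*(ii) If $(1+R_h)\varepsilon_h\to0$, then (4) holds for all data. Moreover, $U_{h\alpha}\to U$ as $(h,\alpha)\to(0,\infty)$.*

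**Proof.** (i) Sufficiency follows from Lemma 1(ii) and the density of $H^2$ in $V$.

Conversely, given $g$, let $z_d$ be the state of the zero control. Then $u_\alpha=z_d$, so the distance from this state to $V_h$ tends to zero. These states are dense in $V$, since a function $a_\alpha$-orthogonal to all of them is $H$-orthogonal to every $g$. Hence the distance to $V_h$ tends to zero at every point of $V$. The convergence is uniform on the unit ball of $H^2$, which is compact in $V$.

(ii) Smooth functions vanishing near $\overline\Gamma_1$ are dense in $V_0$ (see [6]). Fix such a function $v$, and let $v_h\in V_h$ be its best approximation in $V$. Choose a smooth $\zeta$ that vanishes on $\overline\Gamma_1$ and equals $1$ near the support of $v$. Following the cutoff argument of [12], put $w=\pi_h(\zeta v_h)\in V_{0h}$.

On elements where $\zeta\equiv1$ we have $w=v_h$. For small $h$, the function $v$ vanishes on every other element $T$. On such an element we apply the estimate [7]
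$$\|\nabla(f-\pi_hf)\|_{L^\infty(T)}\le C\frac{h_T^2}{\rho_T}\|D^2f\|_{L^\infty(T)}$$
to $f=\zeta v_h$. Since $v_h$ is affine on $T$,
$$\|D^2f\|_{L^\infty(T)}\le C_\zeta\|v_h\|_{W^{1,\infty}(T)},\qquad |T|^{1/2}\|v_h\|_{W^{1,\infty}(T)}\le C\|v_h\|_{H^1(T)},$$
with constants independent of the shape of $T$. Therefore $\|w\|_{H^1(T)}\le C_\zeta(1+R_h)\|v-v_h\|_{H^1(T)}$. Summing over the elements gives
$$\|v-w\|_V\le C_\zeta(1+R_h)\|v-v_h\|_V\to0 .$$
By density, $e_{h\alpha}(v)\le e_{h\infty}(v)\to0$ for every $v\in V_0$. Part (i) and Lemma 1(iii) complete the proof. □

## III. Construction of the Triangulations and Properties

From now on $\Omega=(0,1)^3$, with coordinates $(x,y,z)$. The portion $\Gamma_2$ is the face $y=0$, and $\Gamma_1$ consists of the other five faces.

The mechanism is as follows. In a thin slab along $\Gamma_2$, flat tetrahedra force neighbouring rows of edges to carry almost the same sequence of slopes. The edge lengths differ slightly from row to row, and so do the total increments of a function along the rows. A Robin condition hardly detects this difference. A Dirichlet condition forces all the increments to vanish, which imposes linear equations on the slopes.

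### III.1 Vertices

Let $h=1/N$ with $N$ even. Choose an even integer $m\ge2$, an integer $\nu\ge1$ and numbers $t,\delta$ such that
$$0<t\le\delta\le h,\qquad 2\nu t\le h,\qquad \tau:=m\delta\le\tfrac12 .$$
Put
$$\Omega_\tau=\Omega\cap\{y<\tau\},\qquad L=h\delta/t.$$
Let $(\Delta_{ij})$, $1\le i\le N$, $1\le j\le m$, satisfy
$$\sum_i\Delta_{ij}=0,\qquad\sum_i|\Delta_{ij}|\le\tfrac12,\qquad\sum_j|\Delta_{ij}|\le mh.\tag{5}$$
We use two choices.

**Family A.** Take $m=N$, $\delta=h^3$, $\nu=1$ and $t=h^{16}$, so that $\tau=h^2$. For $1\le j<N$ put $\Delta_{jj}=\frac14$ and $\Delta_{j+1,j}=-\frac14$. All other entries are zero. We have not tried to minimize the exponent $16$.

**Family B.** Take $t=h/(2\nu)$, so that $L=2\nu\delta$, and
$$\Delta_{ij}=\kappa(ih)-\kappa((i-1)h),\qquad\kappa(x)=\tfrac14\sin^2\pi x .$$
The parameters $m,\delta,\nu$ may depend on $h$ in any way compatible with the restrictions above.

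Set $y_j=j\delta$ for $0\le j\le m$, and let $y_m,\dots,y_{m+N}$ divide $[\tau,1]$ into equal parts. Define
$$\ell_{ij}=h+\delta\sum_{j<j'\le m}\Delta_{ij'},\qquad x_{ij}=\sum_{1\le i'\le i}\ell_{i'j}.$$
Then $x_{0j}=0$, $x_{Nj}=1$, and $x_{ij}=ih$ for $j\ge m$. By (5),
$$|\ell_{ij}-h|\le\tau h\le h/2,\qquad|x_{ij}-x_{i,j-1}|\le\delta/4.\tag{6}$$
The points $(x_{ij},y_j)$ divide the unit square into trapezoids with two sides parallel to the $x$-axis.

We call the $z$-direction vertical. Divide each interval $(k-1)h\le z\le kh$ into $\nu$ pairs of *thin layers* of thickness $t$, followed by one layer of thickness $h-2\nu t$ if this number is positive. The planes bounding the layers are called *levels*. A *cell* is the prism over a trapezoid between two consecutive levels.

### III.2 Tetrahedra

Label the vertices of each cell by $\{0,1\}^3$. The first two digits are $i$ and $j$ modulo $2$. In a thin layer, the third digit is $1$ on the middle level of its pair and $0$ on the other level. In any other layer it is $0$ below and $1$ above.

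We use the two usual subdivisions of a hexahedron.

- A cell lying both in $\overline{\Omega}_\tau$ and in a thin layer is called *flat*. It is split into the central tetrahedron $\{000,110,101,011\}$ and four corner tetrahedra.
- Every other cell is split into the six tetrahedra given by the increasing edge paths from $000$ to $111$. Equivalently, it is cut into two triangular prisms, each divided into three tetrahedra.

The diagonal induced on a face joins $00$ to $11$ in the two free digits. The only exceptions are the faces of flat cells whose fixed digit is $1$. Since $N$ and $m$ are even and the thin layers are paired, each such face is shared by two flat cells with the same labels on it. The triangulation is therefore conforming. Its longest edge lies between $h$ and $3h$. Family A has $N\cdot2N\cdot3N$ cells, and hence at most $36h^{-3}$ tetrahedra.

Every non-central tetrahedron contains one cell edge in each of the three directions. A central tetrahedron has volume $(\ell^++\ell^-)\delta t/6$, where $\ell^\pm$ are the lengths of the parallel sides of its trapezoid. By (6), every tetrahedron thus occupies at least a fixed fraction of its cell.

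Outside $\Omega_\tau$ the cell edges are parallel to the axes, so the mean value theorem gives
$$\|\nabla(f-\pi_hf)\|_{L^\infty(T)}\le Ch\|D^2f\|_{L^\infty(T)}.\tag{7}$$

**Lemma 3.** *Let $w\in V_h$, and let $G$ be the largest absolute difference quotient of $w$ along the twelve edges of a cell.*

*(i) If the cell is not flat, then $|\nabla w|\le CG$ on it.*

*(ii) If the cell is flat, let $s^+,s^-$ be the slopes of $w$ along the two $x$-edges of either horizontal face. Then, with maxima over the cell,*
$$\max|\nabla w|\le C\Big(G+\frac ht|s^+-s^-|\Big),\qquad|s^+-s^-|\le C\frac th\max|\partial_zw|.\tag{8}$$

**Proof.** By (6), the three edge directions of a non-central tetrahedron are uniformly independent. Hence $|\nabla w|\le CG$ on it, which proves (i).

Consider a central tetrahedron. Let $A(x,y)$ be the affine function that agrees with $w$ at three vertices of the chosen horizontal face. Then $|\nabla A|\le CG$, and $f=w-A$ satisfies
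$$|f|\le\mu:=tG+\tfrac32h|s^+-s^-|$$
at all eight vertices of the cell. The central tetrahedron has two horizontal edges, with vectors $(a_1,\delta,0)$ and $(a_2,-\delta,0)$, where $h/4\le a_1,a_2\le7h/4$. It also contains the vertical segment of length $t$ joining them. On this tetrahedron we therefore have
$$|f_x|\le C\mu/h,\qquad|f_y|\le C\mu/\delta,\qquad|f_z|\le2\mu/t .$$
Since $t\le\delta\le h$, the first inequality in (8) follows.

Let $O$ be the intersection of the diagonals of the chosen face. Let $w_1,w_2$ be the values at $O$ obtained by linear interpolation of the vertex values along the two diagonals. Since $O$ divides both diagonals in the ratio $\ell^-:\ell^+$,
$$|w_1-w_2|=\frac{\ell^+\ell^-}{\ell^++\ell^-}|s^+-s^-|\ge\frac h4|s^+-s^-| .$$
One diagonal is a mesh edge, so we may assume $w_1=w(O)$. The vertical translate of the other is a mesh edge on the opposite face. Hence both $w_1$ and $w_2$ are within $t\max|\partial_zw|$ of the value of $w$ at the translate of $O$. This proves the second inequality. □

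**Lemma 4.** *Let $\Lambda$ be the part of a thin layer inside $\Omega_\tau$, and let $z$ be either of its levels. For $w\in V_h$ put*
$$s_{ij}=\frac{w(x_{ij},y_j,z)-w(x_{i-1,j},y_j,z)}{\ell_{ij}},\qquad B_j=w(1,y_j,z)-w(0,y_j,z).$$
*Then, for $0\le j,j'\le m$,*
$$\Big|B_j-\sum_i\ell_{ij}s_{ij'}\Big|\le\mu_\Lambda:=\frac C{h\delta}\|\partial_zw\|_{L^1(\Lambda)}.\tag{9}$$

**Proof.** Since $B_j=\sum_i\ell_{ij}s_{ij}$, the left side is at most
$$\frac32h\sum_{i=1}^N\sum_{r=1}^m|s_{ir}-s_{i,r-1}|.$$
Apply the second inequality of (8) to each term. On each flat cell $K$, the lower bound on the volumes of its tetrahedra gives $\max_K|\partial_zw|\le C(h\delta t)^{-1}\|\partial_zw\|_{L^1(K)}$. Summation proves (9). □

## IV. Convergence of the Problems $(P_{h\alpha})$ when $h\to0$

Nodal interpolation may behave badly in the flat cells. Part (i) below uses an approximation that keeps the slopes fixed across the slab and accepts a small error on $\Gamma_1$.

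**Lemma 5.** *The following hold for both families.*

*(i) For each $v\in H^2(\Omega)$ there is $w\in V_h$ with*
$$\|v-w\|_V\le C(h+\sqrt\tau)\|v\|_{H^2}.$$
*If $v\in V_0\cap H^2(\Omega)$, the same $w$ satisfies $\|w\|_{L^2(\Gamma_1)}\le C\tau^{3/2}\|v\|_{H^2}$.*

*(ii) For each $v\in C^2(\overline\Omega)$,*
$$\|v-\pi_hv\|_V\le C\big(h+(1+L)\sqrt\tau\big)\|v\|_{C^2}.$$

**Proof.** (i) Divide $\Omega'=\Omega\cap\{y>\tau\}$ into $N^3$ equal boxes $K$, and let $\bar v$ be the trilinear interpolant of $v$ on them. These boxes form a regular family, so by [7]
$$\|v-\bar v\|_{H^1(\Omega')}\le Ch\|v\|_{H^2},\qquad\sum_K\|D^2\bar v\|_{L^2(K)}^2\le C\|v\|_{H^2}^2 .$$
Put $w=\pi_h\bar v$ on $\Omega'$. Each tetrahedron there lies in one box. By (7) and the equivalence of norms for polynomials,
$$\|v-w\|_{H^1(\Omega')}\le Ch\|v\|_{H^2}.\tag{10}$$

Let $G_{ik}$ be the maximum of $|\nabla\bar v|$ on the box adjacent to $y=\tau$ with $(i-1)h\le x\le ih$ and $(k-1)h\le z\le kh$. By the trace inequality on the planes $y=\text{const}$, the integral of $|\nabla v|^2$ over a slab of width $s$ is at most $Cs\|v\|_{H^2}^2$. Hence
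$$h^2\sum_{i,k}G_{ik}^2\le\frac Ch\int_{\tau<y<\tau+h}|\nabla\bar v|^2\le C\|v\|_{H^2}^2.\tag{11}$$

Let $\sigma_i(z)$ be the slope of $\bar v(\cdot,\tau,z)$ on $[(i-1)h,ih]$. On each level $z$ and for $j\le m$, define
$$\begin{aligned}w(x_{ij},y_j,z)&=\bar v(0,\tau,z)+\sum_{i'\le i}\ell_{i'j}\sigma_{i'}(z)\\&=\bar v(ih,\tau,z)+\sum_{i'\le i}(\ell_{i'j}-h)\sigma_{i'}(z).\end{aligned}\tag{12}$$
For $j=m$ this agrees with the previous definition. The slopes do not depend on $j$, so $s^+=s^-$ in every flat cell. By Lemma 3, it suffices to bound the difference quotients along the cell edges.

Consider a cell in column $i$, between $y_{j-1}$ and $y_j$, with $(k-1)h\le z\le kh$. Along its $x$-edges the quotients are at most $G_{ik}$. Along its edges from $y_{j-1}$ to $y_j$ they are at most
$$A_{jk}=\sum_{i'}|\Delta_{i'j}|G_{i'k}.$$
Along its vertical edges they are at most $C(G_{ik}+S_k)$, where $S_k=h\sum_{i'}G_{i'k}$. In Family A, this follows from (6), the bound $|\sigma_i'|\le2G_{ik}/h$ and $\tau\le h$. In Family B, the last sum in (12) equals
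$$(\tau-y_j)\Big[\kappa'(ih)\,\bar v(ih,\tau,z)-\int_0^{ih}\kappa''(x)\,\bar v(x,\tau,z)\,dx\Big],$$
and the bound follows by differentiating in $z$.

By (5) and the Cauchy–Schwarz inequality,
$$\sum_jA_{jk}^2\le mh\sum_iG_{ik}^2,\qquad S_k^2\le h\sum_iG_{ik}^2.$$
The cells with given $i,j,k$ have total volume at most $\frac32h^2\delta$. Using (11), we obtain
$$\|\nabla w\|_{L^2(\Omega_\tau)}^2\le Ch^2\delta\sum_{i,j,k}\big(G_{ik}^2+A_{jk}^2+S_k^2\big)\le C\tau\|v\|_{H^2}^2 .$$
The same bound holds for $\nabla v$. Together with (10) and the Poincaré inequality
$$\|f\|_H\le C\big(\|\nabla f\|_H+\|f\|_{L^2(\Omega\cap\{y>1/2\})}\big),$$
this proves the first estimate.

If $v\in V_0$, then $w$ vanishes on $\Gamma_1$ except on the strip $x=1$, $y<\tau$. On that strip, (6) and (12) give $|w|\le\tau S_k$. By (11),
$$\|w\|_{L^2(\Gamma_1)}^2\le\tau^3h\sum_kS_k^2\le C\tau^3\|v\|_{H^2}^2 .$$

(ii) For $\pi_hv$, the slopes $s^\pm$ in a flat cell are averages of $v_x$ over two segments whose corresponding points are within $2\delta$ of each other. Hence $|s^+-s^-|\le C\delta\|v\|_{C^2}$. Lemma 3 gives $|\nabla\pi_hv|\le C(1+L)\|v\|_{C^2}$ in $\Omega_\tau$. Elsewhere we use (7). □

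**Lemma 6.** *For all data and $0<\alpha\le\infty$ we have $u_\alpha,p_\alpha\in H^2(\Omega)$. For both families and every finite $\alpha$,*
$$\varepsilon_h\le C(h+\sqrt\tau),\qquad\|U_{h\alpha}-U_\alpha\|\le C_\alpha(h+\sqrt\tau).\tag{13}$$

**Proof.** Both states have their Laplacian in $H$. Let $\alpha<\infty$. By (2) and (3), the normal derivative of either state on each face is the trace of a function in $V$. Its cosine coefficients $c_k$, $k\in\mathbb N_0^2$, therefore satisfy $\sum(1+|k|)c_k^2<\infty$. For the face $y=0$, multiply
$$\sum_k\frac{c_k}{1+|k|}\,e^{-(1+|k|)y}\cos(k_1\pi x)\cos(k_2\pi z)$$
by a smooth function of $y$ equal to $1$ near $0$ and to $0$ near $1$. The product belongs to $H^2$. It has the required normal derivative on that face and zero normal derivative on the others.

Subtracting six such functions leaves a homogeneous Neumann problem with right-hand side in $H$. Its solution is in $H^2$, by expansion in cosines.

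For $\alpha=\infty$, only $\Gamma_2$ needs a lifting, and its datum is the trace of a function in $V_0$. The same argument applies with sines in $x,z$ and the functions $\cos((k+\frac12)\pi y)$ in $y$.

Now (13) follows from Lemmas 1(ii) and 5(i). □

## V. Failure of the Commutative Diagram

We first give data with a nonzero optimal control:
$$g=0,\qquad z_d=\phi:=\sin\pi x\,\sin\pi z.\tag{14}$$
Expansion in sines of $x$ and $z$ decouples problem $(P)$, so the optimal control is a multiple of $\phi$. The state of the control $\lambda\phi$ is $-\lambda Y(y)\phi$, where
$$Y(y)=\frac{\sinh(\sqrt2\pi(1-y))}{\sqrt2\pi\cosh(\sqrt2\pi)}.$$
Its cost is $\frac18\big[\int_0^1(1+\lambda Y)^2+M\lambda^2\big]$. Therefore
$$q=\lambda_*\phi,\qquad\lambda_*=-\frac{\int_0^1Y}{M+\int_0^1Y^2}\ne0,\tag{15}$$
and $u,p\in C^\infty(\overline\Omega)$. Since $q$ depends linearly and continuously on $(g,z_d)$, it is nonzero for all data outside a proper closed subspace of $H\times H$.

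**Theorem 7.** *On Family A, the following hold for all data.*

*(i) $\|U_{h\alpha}-U_\alpha\|\le C_\alpha h$ for every $0<\alpha<\infty$.*

*(ii) $\|U_{h\alpha}-U\|\le Ch$ whenever $h^{-2}\le\alpha\le h^{-4}$.*

*(iii) $\|q_h\|_{L^\infty(\Gamma_2)}\le Ch$. Moreover, $u_h$ converges in $V$ to the solution $u^D$ of $-\Delta u^D=g$ that vanishes on the whole boundary of $\Omega$.*

*In particular, in the norm of $Q$,*
$$\lim_{\alpha\to\infty}\lim_{h\to0}q_{h\alpha}=q,\qquad\lim_{h\to0}\lim_{\alpha\to\infty}q_{h\alpha}=0 .$$

**Proof.** Since $\tau=h^2$, part (i) is (13). By Lemmas 5(i) and 6,
$$e_{h\alpha}(u)+e_{h\alpha}(p)\le C(h+\sqrt\alpha\,h^3),$$
so Lemma 1(iii) gives (ii).

For (iii), we prove that
$$\|w\|_{L^\infty(\Gamma_2)}\le Ch\|\nabla w\|_H,\qquad\forall w\in V_{0h}.\tag{16}$$
The function $w$ vanishes on the level $z=1$, and every other level bounds a thin layer. On such a level, apply Lemma 4 with $j'=0$. All the $B_j$ vanish. Subtracting the relations for $j-1$ and $j$, we get
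$$\frac\delta4|s_{j0}-s_{j+1,0}|=\Big|\sum_i(\ell_{i,j-1}-\ell_{ij})s_{i0}\Big|\le2\mu_\Lambda,\qquad1\le j<N .$$
Since $\sum_i\ell_{i0}s_{i0}=0$, it follows that $|s_{i0}|\le8\mu_\Lambda/(h\delta)$ for all $i$. Also $w(0,0,z)=0$ and $|\Lambda|=t\tau$. Hence
$$\max_x|w(x,0,z)|\le C\frac{\sqrt{t\tau}}{(h\delta)^2}\|\nabla w\|_H=Ch\|\nabla w\|_H .$$
This bounds all nodal values on $\Gamma_2$ and proves (16).

By Lemma 1(i), $u_h$ and $p_h$ are bounded in $V$. Applying (16) to $p_h$ and using (3) gives the bound for $q_h$. Applying it to $u_h$ shows that every weak limit point of $u_h$ belongs to $H_0^1(\Omega)$.

Let $v\in C_c^\infty(\Omega)$. For small $h$, the interpolant $\pi_hv\in V_{0h}$ vanishes in $\Omega_\tau$, and $\pi_hv\to v$ in $V$ by (7). Testing the state equation with $\pi_hv$ identifies every weak limit point with $u^D$. Finally,
$$a(u_h,u_h)=(g,u_h)_H-(q_h,u_h)_Q\to(g,u^D)_H=a(u^D,u^D),$$
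so the convergence is strong. The iterated limits follow from (i), (iii) and the horizontal arrows of (4). □

**Remark 1.** On Family A, $\|q_{h\alpha}-q_h\|_Q\to\|q_\alpha\|_Q$ as $h\to0$, for each finite $\alpha$. Thus, when $q\ne0$, the convergence in [17, Theorem 16] is not uniform in $h$, although $\varepsilon_h=O(h)$.

## VI. The Double Limit and the Sharpness of Theorem 2

Family B produces failure with much less degeneracy. Put
$$\Phi(w)=\int_{\Gamma_2}w\cos2\pi x .$$
For the data (14), equations (3) and (15) give
$$\Phi(p)=M\Phi(q)=-\frac{4M\lambda_*}{3\pi^2}\ne0.\tag{17}$$

**Lemma 8.** *On Family B, every $w\in V_h$ satisfies*
$$|\Phi(w)|\le C\tau^{-3/2}\|w\|_{L^2(\Gamma_1)}+C\Big(\frac1{L\sqrt\tau}+\sqrt\tau\Big)\|\nabla w\|_{L^2(\Omega_\tau)}.\tag{18}$$

**Proof.** Since $\kappa'(0)=\kappa'(1)=0$, we have
$$F(z):=\int_0^1\kappa'(x)\,w_x(x,\tau,z)\,dx=-\frac{\pi^2}2\int_0^1w(x,\tau,z)\cos2\pi x\,dx .$$
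All $1/t$ layers are thin. Let $Z$ be the set of their lower levels. For $z\in Z$, the definition of $\ell_{ij}$ gives
$$\sum_i\ell_{ij}s_{im}=B_m+(\tau-y_j)F(z).$$
Use (9) with $j'=m$ for the rows $j$ and $j+m/2$. Subtracting, and averaging over $1\le j\le m/2$, we find
$$\frac\tau2|F(z)|\le\frac2m\sum_{j=1}^m|B_j|+2\mu_\Lambda.\tag{19}$$

Each node appearing in a $B_j$ is a vertex of a triangle in $\overline\Gamma_1$ of area $t\delta/2$. On any triangle, the squared $L^2$ norm of an affine function is comparable to the area times the sum of its squared vertex values. Therefore
$$\frac tm\sum_{z\in Z}\sum_j|B_j|\le\Big(\frac{t\delta}\tau\sum_{z\in Z}\sum_jB_j^2\Big)^{1/2}\le C\tau^{-1/2}\|w\|_{L^2(\Gamma_1)} .$$
Moreover,
$$t\sum_\Lambda\mu_\Lambda=\frac CL\|\partial_zw\|_{L^1(\Omega_\tau)}\le\frac{C\sqrt\tau}L\|\nabla w\|_{L^2(\Omega_\tau)}.$$
By (19), the sum $t\sum_{z\in Z}|F(z)|$ is bounded by the right side of (18).

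It remains to compare this sum with $\Phi(w)$. Each mesh triangle on $y=\tau$ has area $ht/2$ and bounds a tetrahedron in the slab of volume at least $ch\delta t$. Since $t\le\delta$,
$$\Big|\int_0^1F-t\sum_{z\in Z}F(z)\Big|\le Ct\int_{y=\tau}|\partial_zw|\le C\|\partial_zw\|_{L^1(\Omega_\tau)} .$$
Integration in $y$ also gives
$$\Big|\Phi(w)+\frac2{\pi^2}\int_0^1F\Big|\le\|\partial_yw\|_{L^1(\Omega_\tau)} .$$
Both right sides are at most $C\sqrt\tau\,\|\nabla w\|_{L^2(\Omega_\tau)}$. □

**Theorem 9.** *Consider Family B with $\tau\to0$ as $h\to0$. Let $\alpha=\alpha(h)\in[1,\infty]$ tend to infinity, the value $\infty$ being allowed. Put*
$$K_h=\min\{L^2\tau,\ \alpha\tau^3\}.$$

*(i) $U_{h\alpha(h)}\to U$ for all data if and only if $K_h\to0$. This condition is already necessary for the data (14).*

*(ii) If $K_h\to\infty$, then for the data (14),*
$$\liminf_{h\to0}\|q_{h\alpha(h)}-q\|_Q\ge|\Phi(q)|>0.$$

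*(iii) If $L\to\infty$ and $\tau\ge h^2$, then for the data (14) and small $h$,*
$$c\min\{1,L\sqrt\tau\}\le\|U_h-U\|\le C\min\{1,L\sqrt\tau\}.$$

**Proof.** (i) For $v\in V_0\cap C^2(\overline\Omega)$, the better of the two approximations in Lemma 5 gives
$$e_{h\alpha}(v)\le C\big(h+\sqrt\tau+\sqrt{K_h}\big)\|v\|_{C^2}.$$
These functions are dense in $V_0$, where the norm $\|\cdot\|_\alpha$ does not depend on $\alpha$. If $K_h\to0$, then $e_{h\alpha}(v)\to0$ for every $v\in V_0$, and Lemma 1(iii) gives convergence.

Conversely, suppose that $U_{h\alpha}\to U$ for the data (14). Strong convergence implies $\|\nabla p_{h\alpha}\|_{L^2(\Omega_\tau)}\to0$. When $\alpha=\infty$, the trace of $p_{h\alpha}$ on $\Gamma_1$ is zero. For finite $\alpha$, the adjoint equation gives
$$\alpha\|p_{h\alpha}\|_{L^2(\Gamma_1)}^2=(u_{h\alpha}-z_d,p_{h\alpha})_H-a(p_{h\alpha},p_{h\alpha}),$$
and the right side tends to $(u-z_d,p)_H-a(p,p)=0$. If $K_h\ge c>0$ along a subsequence, (18) would give $\Phi(p)=0$. This contradicts (17).

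(ii) Lemma 1(i) and (18) give $|\Phi(p_{h\alpha})|\le C(K_h^{-1/2}+\sqrt\tau)\to0$. By (3), $\Phi(q_{h\alpha})\to0$. The claim follows because $|\Phi(f)|\le\|f\|_Q$.

(iii) The upper bound follows from Lemmas 1 and 5(ii).

For the lower bound, suppose first that $|\Phi(p_h)|\le\frac12|\Phi(p)|$. The trace inequality then gives $\|p_h-p\|_V\ge c$. Otherwise, (18) gives
$$\|\nabla p_h\|_{L^2(\Omega_\tau)}\ge c\min\{1,L\sqrt\tau\}.$$
On the other hand, $\|\nabla p\|_{L^2(\Omega_\tau)}\le C\sqrt\tau$, which is of smaller order because $\tau\to0$ and $L\to\infty$. The triangle inequality completes the proof. □

**Corollary 10.** *In each of the following cases there is a family of triangulations of the cube on which $U_{h\alpha}\to U_\alpha$ for all data and every finite $\alpha$, and which has the stated properties for the data (14).*

*(i) Given any functions $\omega(h)\to\infty$ and $\alpha_0(h)\to\infty$: we have $R_h\le\omega(h)$ for small $h$, and $\liminf\|q_{h\alpha(h)}-q\|_Q>0$ along every path with $\alpha_0(h)\le\alpha(h)\le\infty$.*

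*(ii) Given any $\eta>0$: we have $\limsup(1+R_h)\varepsilon_h\le\eta$, and $U_h\not\to U$.*

*(iii) Given any $0\le\theta<1$: we have $\|U_{h\alpha}-U_\alpha\|\le C_\alpha h$ for every finite $\alpha$, whereas $ch^\theta\le\|U_h-U\|\le Ch^\theta$ for small $h$.*

**Proof.** We use Family B for small $h$. In each case $\tau\to0$, so the Robin problems converge by (13).

When $\delta=h$, every tetrahedron has diameter comparable to $h$, volume at least $ch^2t$, and surface area at most $Ch^2$. It also lies in a layer of thickness $t$. Its inradius is therefore comparable to $t$, and $R_h$ is comparable to $h^2/t=L$.

(i) Take $\delta=h$ and $\nu=\lceil\sqrt\omega/h\rceil$. Let $m$ be the least even integer with $mh\ge\max\{\omega^{-1/2},\alpha_0^{-1/6}\}$. Then $R_h\le C\sqrt\omega$ and $K_h\ge\min\{\sqrt\omega,\sqrt{\alpha_0}\}\to\infty$. Apply Theorem 9(ii).

(ii) Take $\delta=h$, $m=2$ and $\nu=\lceil\eta'h^{-3/2}\rceil$ with $\eta'>0$. By (13), $\limsup(1+R_h)\varepsilon_h\le C\eta'$, which is at most $\eta$ for small $\eta'$. Since $L^2\tau\to8\eta'^2>0$, Theorem 9(i) with $\alpha=\infty$ excludes convergence.

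(iii) Take $\delta=h^2$, $m=2$ and $\nu=\lceil h^{\theta-3}\rceil$. Then $\tau=2h^2$, $L\to\infty$, and $L\sqrt\tau$ is comparable to $h^\theta$. Apply (13) and Theorem 9(iii). □

## Conclusions

The commutative diagram of [17] does not follow from the approximation properties of $V_h$ alone. On degenerate meshes of the cube, every Robin problem can converge with order $h$ while the Dirichlet problem converges with any prescribed smaller order or loses its control entirely. Convergence of the Robin problems for all data does imply the diagram when $h_T^2/\rho_T$ is uniformly bounded. In three dimensions, this bound cannot be allowed to grow at any rate.
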